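# Bounded Palais–Smale sequences without uniform continuity in the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jeanjean–Toland theorem, and its non-smooth version by Candito, Livrea and Motreanu, give bounded Palais–Smale sequences (BPS) at the mountain pass level $c_\lambda$ for almost every parameter $\lambda$. Both assume a growth condition and a one-sided uniform continuity in $\lambda$. We determine what remains without the second assumption. We construct coercive $C^\infty$ functions $A,B$ on a separable Hilbert space such that, for every $\lambda\in[1,2]$, the function $A-\lambda B$ has mountain pass geometry and no BPS at level $c_\lambda$. In the other direction, consider mountain pass families that are the sum of a locally Lipschitz term and a fixed convex, proper, lower semicontinuous term, and that satisfy the Jeanjean–Toland growth condition. If the space is separable or the first term is jointly continuous, then for almost every $\lambda$ and every $\eta>0$ there is a BPS at a level in $[c_\lambda,c_\lambda+\eta]$. For families bounded below, the growth condition alone gives coercivity for almost every $\lambda$.

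*Keywords:* Bounded Palais–Smale sequences; Monotonicity trick; Non-smooth functions; Mountain pass geometry; Counterexamples

## 1. Introduction

Struwe's monotonicity trick [1] uses a real parameter to produce bounded Palais–Smale sequences (briefly BPS). Jeanjean [2] gave it an abstract form for $C^1$ families $A-\lambda B$ with $\lambda>0$, $B\ge0$, and $A$ or $B$ coercive. Under a mountain pass geometry, there is then a BPS at the minimax level $c_\lambda$ for almost every $\lambda$. An example of Brezis and Nirenberg, reported in [2], shows that exceptional parameters can occur. Jeanjean and Toland [3] allowed non-monotone families (see also Rabier [4]), and Schechter and Zou [5] treated functionals bounded below. Candito, Livrea and Motreanu [6] studied both geometries under the following structure hypothesis, which we adopt. Here $X$ is a real Banach space and $\Lambda$ is a real interval.

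**(H$_f$)** $f(x,\lambda)=\Phi(x,\lambda)+\psi(x)$ on $X\times\Lambda$, where each $\Phi(\cdot,\lambda)$ is locally Lipschitz and $\psi:X\to\mathbb R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.

The assumption that replaces monotonicity in [3] has two parts. Call $\{(x_n,\lambda_n)\}\subset X\times\Lambda$ a *test sequence* if $\lambda_n$ increases strictly to some $\lambda\in\Lambda$ and
$$
-f(x_n,\lambda),\qquad f(x_n,\lambda_n),\qquad \frac{\Phi(x_n,\lambda_n)-\Phi(x_n,\lambda)}{\lambda-\lambda_n}\tag{1}
$$
are bounded above. The two parts are a growth condition and a continuity condition:

**(G)** for every test sequence, $\{x_n\}$ is bounded;

**(C)** for every test sequence, $\limsup_n[\Phi(x_n,\lambda)-\Phi(x_n,\lambda_n)]\le0$.

Squassina's theorem for continuous functionals [7] keeps both. Byeon, Ikoma, Malchiodi and Mari [8] treat lower semicontinuous families that are monotone in $\lambda$. In [6, (18)] the upper limit in (C) becomes a lower limit. Since subsequences of test sequences are test sequences, this change alone does not weaken (C). Also in [6], condition (G) is replaced by a variant involving $M(\lambda):=\liminf_{\mu\to\lambda^-}(c_\mu-c_\lambda)/(\lambda-\mu)$:

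**(G′)** if $M(\lambda)<+\infty$, there is $k(\lambda)$ such that $\|x_n\|\le k(\lambda)$ eventually, for every test sequence at $\lambda$ whose quotient in (1) has upper limit at most $M(\lambda)+1$.

We ask whether the continuity condition can be removed. To our knowledge this has not been answered, even for smooth families depending linearly on $\lambda$.

At the mountain pass level it cannot, and the conclusion may fail for *every* parameter. Theorem 4.2 provides coercive $C^\infty$ functions $A,B$ on a separable Hilbert space such that $A-\lambda B$ satisfies (G) and (G′), has mountain pass geometry, and has no BPS at level $c_\lambda$ for any $\lambda\in[1,2]$. In particular, Jeanjean's condition $B\ge0$ cannot be relaxed to $B\ge 0$ outside a ball.

However, only the exact level is lost. Assume (G) and the mountain pass geometry, and let $X$ be separable or $\Phi$ jointly continuous. Theorem 3.1 shows that, for almost every $\lambda$, each interval $[c_\lambda,c_\lambda+\eta]$ contains the level of a BPS. In the separable case, not even measurability in $\lambda$ is needed. The proof differentiates auxiliary minimax values, defined outside a ball, instead of $c_\lambda$. The theorem becomes false if (G) is replaced by (G′), or if both separability and continuity are dropped (Theorem 4.2 and Proposition 4.3).

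For functionals bounded below nothing is lost: (G) alone implies coercivity for almost every $\lambda$ (Theorem 5.1). Thus the two geometries, which [6] handles by one method, behave differently once (C) is removed.

Our positive results assume (G), so they do not formally contain those of [6]. On the other hand, they need neither reflexivity nor the assumption in [6] that certain energy strips lie in the interior of the domain of $\psi$. Section 2 contains the tools, Sections 3 and 4 treat the mountain pass case, and Section 5 treats global infima.

## 2. A deformation lemma and two auxiliary facts

Assume (H$_f$) and put $D_\psi=\{\psi<+\infty\}$. We write $\Phi^0(x,\lambda;v)$ for Clarke's directional derivative of $\Phi(\cdot,\lambda)$. It is sublinear in $v$ and upper semicontinuous in $(x,v)$; see [9]. For $x\in D_\psi$, let $m_\lambda(x)\in[0,+\infty]$ be the infimum of those $\varepsilon\ge0$ for which
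$$
\Phi^0(x,\lambda;y-x)+\psi(y)-\psi(x)\ge-\varepsilon\|y-x\|\qquad\forall y\in X.\tag{2}
$$
The point $x$ is *critical* if $m_\lambda(x)=0$. As in [6], a *BPS for $f(\cdot,\lambda)$ at level $d$* is a bounded sequence with $f(x_n,\lambda)\to d$ and $m_\lambda(x_n)\to0$. For $C^1$ functions these are the usual notions. If there is no BPS at level $d$, then for each $r$ and all small $\sigma>0$ we have $m_\lambda>\sigma$ on $\{\|x\|\le r,\ |f(x,\lambda)-d|\le\sigma\}$.

Since $f$ may be discontinuous along a path, we carry a continuous majorant with it. A *$\lambda$-pair* on a compact set $T\subset[0,1]$ consists of continuous maps $\gamma:T\to X$ and $e:T\to\mathbb R$ with $f(\gamma(t),\lambda)\le e(t)$ for all $t$. The next lemma combines the epigraph device of non-smooth critical point theory (see [10]) with a quantitative deformation in the spirit of [11].

**Lemma 2.1.** *Let $\lambda\in\Lambda$, $r,\sigma>0$ and $a<b\le a+\sigma$. Suppose that $m_\lambda(x)>\sigma$ whenever $\|x\|\le r+3$ and $a\le f(x,\lambda)\le b$. Then for each $\lambda$-pair $(\gamma,e)$ on $T$ with $e\le b$ there is a $\lambda$-pair $(\tilde\gamma,\tilde e)$ on $T$ such that*

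(a) *$\tilde e\le e$ and $\|\tilde\gamma-\gamma\|\le1$ on $T$;*

(b) *$\tilde\gamma(t)=\gamma(t)$ and $\tilde e(t)=e(t)$ whenever $e(t)\le a$;*

(c) *$\tilde e(t)\le a$ whenever $\|\tilde\gamma(t)\|\le r$.*

**Proof.** Take a continuous $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,r+1]$ and to $0$ on $[r+2,\infty)$. Set $\tilde e=e-\theta(\|\gamma\|)(e-a)^+$. Since $e-\tilde e\le\sigma$, it suffices to find a continuous $\tilde\gamma$ with
$$
f(\tilde\gamma(t),\lambda)\le\tilde e(t),\qquad \sigma\|\tilde\gamma(t)-\gamma(t)\|\le e(t)-\tilde e(t).\tag{3}
$$

Let $K=\{(x,s):\psi(x)\le s\}$, a closed convex subset of $X\times\mathbb R$. For $z=(x,s)$ and $w=(y,q)$ in $K$ put
$$
F(z)=\Phi(x,\lambda)+s,\qquad \Delta(z,w)=\Phi^0(x,\lambda;y-x)+q-s+\sigma\|y-x\|.
$$
The function $\Delta$ is upper semicontinuous, and convex in $w$. Hence
$$U=\{z\in K:\Delta(z,w)<0\text{ for some }w\in K\}$$
is open in $K$. It contains $(x,s)$ if $s>\psi(x)$, as $w=(x,\psi(x))$ shows. It also contains $(x,\psi(x))$ if $m_\lambda(x)>\sigma$. A locally Lipschitz partition of unity gives a locally Lipschitz map $w:U\to K$ with $\Delta(z,w(z))<0$.

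The equation $\dot z=w(z)-z$ generates a continuous local semiflow on $U$. Indeed, it is equivalent to
$$
z(\tau)=\exp(-\tau)z(0)+\int_0^\tau\exp(\xi-\tau)\,w(z(\xi))\,d\xi .
$$
The right side is an average of points of $K$, so the usual contraction argument works among $K$-valued curves. Along a solution, for almost every $\tau$,
$$
\frac{d}{d\tau}F(z)+\sigma\|\dot x\|\le\Delta(z,w(z))<0.\tag{4}
$$

Fix $t$ with $\tilde e(t)<e(t)$, so that $\|\gamma(t)\|<r+2$ and $\tilde e(t)\ge a$. The closed set
$$
C_t=\{z\in K:F(z)\ge\tilde e(t),\ \sigma\|x-\gamma(t)\|\le e(t)-F(z)\}
$$
lies in $U$, because its points satisfy $\|x\|\le r+3$ and $a\le F(z)\le b$. Start the semiflow at $(\gamma(t),e(t)-\Phi(\gamma(t),\lambda))\in C_t$. By (4), it stays in $C_t$ as long as $F\ge\tilde e(t)$.

We claim that it reaches the level $\tilde e(t)$. Otherwise, by (4), both $F(z)$ and $x$ converge at the end of the maximal interval of existence, so $z$ tends to some $z_\infty\in C_t\subset U$. If that interval is bounded, the solution can be continued, a contradiction. If it is unbounded, then $F(z)\to-\infty$, because $\Delta(z,w(z))$ is bounded above by a negative constant near $z_\infty$. This is again a contradiction.

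Let $\tilde\gamma(t)$ be the $X$-component of the solution when $F=\tilde e(t)$. As $F$ decreases strictly, the hitting time and $\tilde\gamma$ are continuous on the relatively open set $\{\tilde e<e\}$. Put $\tilde\gamma=\gamma$ elsewhere. Then (3) holds, and its second inequality gives continuity at the remaining points. $\square$

Fix $v_0,v_1\in D_\psi$ and let
$$\Gamma=\{\gamma\in C([0,1],X):\gamma(0)=v_0,\ \gamma(1)=v_1\}.$$
Fix also $Q\subset D_\psi$, containing $v_0$ and $v_1$, such that $\{(q,\psi(q)):q\in Q\}$ is dense in the graph of $\psi|_{D_\psi}$. If $X$ is separable, we take $Q$ countable.

A *polygon* is a path $p\in\Gamma$ which, for some $n$, is affine on each $[i/n,(i+1)/n]$ and has all $p(i/n)$ in $Q$. The function $\psi\circ p$ is then continuous, since it is finite, convex and lower semicontinuous on each of these intervals.

**Lemma 2.2.** *Let $(\gamma,e)$ be a $\lambda$-pair with $\gamma\in\Gamma$, and let $\varepsilon>0$. Then there is a polygon $p$ with $\|p-\gamma\|<\varepsilon$ and $f(p,\lambda)<e+\varepsilon$ on $[0,1]$.*

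**Proof.** By compactness there is $\delta\in(0,\varepsilon)$ such that $|\Phi(x,\lambda)-\Phi(\gamma(t),\lambda)|<\varepsilon/4$ whenever $\|x-\gamma(t)\|<\delta$. Choose $n$ so that, on each $[i/n,(i+1)/n]$, the oscillations of $\gamma$ and $e$ are less than $\delta/2$ and $\varepsilon/4$ respectively. Choose vertices $q_i\in Q$ with $q_0=v_0$, $q_n=v_1$,
$$\|q_i-\gamma(i/n)\|<\delta/2,\qquad \psi(q_i)<\psi(\gamma(i/n))+\varepsilon/4.$$
For $t\in[i/n,(i+1)/n]$ we get $\|p(t)-\gamma(t)\|<\delta$ and
$$
\psi(p(t))\le\max\{\psi(q_i),\psi(q_{i+1})\}<e(t)-\Phi(\gamma(t),\lambda)+3\varepsilon/4 .
$$
Adding $\Phi(p(t),\lambda)$ completes the proof. $\square$

The last lemma replaces the Denjoy–Young–Saks theorem used in [3,6]. No measurability is assumed.

**Lemma 2.3.** *Let $E\subset\mathbb R$ and $h:E\to\mathbb R$. Suppose that, for every large integer $M$, the set $E$ is a countable union of sets $S$ such that*
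$$
h(\lambda)\le h(\mu)-M(\lambda-\mu)\qquad\text{for all }\mu<\lambda\text{ in }S.\tag{5}
$$
*Then $E$ is Lebesgue null.*

**Proof.** The hypothesis passes to subsets. Using it for one $M$ and splitting further, we may assume that $h$ is bounded and decreasing. It then extends to a non-increasing function $\bar h$ on $\mathbb R$, which has a finite derivative almost everywhere. Each $S$ has only countably many isolated points. At any other point of $S$ where $\bar h'$ exists, (5) gives $\bar h'\le-M$. As $M$ is arbitrary, $\bar h$ has a finite derivative at only countably many points of $E$. $\square$

We shall use (G) in the following form. For $\lambda\in\Lambda$ and $M>0$ there is an integer $k(\lambda,M)$ such that, for $k\ge k(\lambda,M)$ and $\mu\in\Lambda\cap(\lambda-1/k,\lambda)$,
$$
\|x\|\ge k,\quad f(x,\mu)\le M\quad\Longrightarrow\quad f(x,\lambda)\le\max\{-M,\ f(x,\mu)-M(\lambda-\mu)\}.\tag{6}
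$$
Indeed, counterexamples with $k\to\infty$ would contain an unbounded test sequence.

## 3. The mountain pass setting: existence at nearby levels

Set $c_\lambda=\inf_{\gamma\in\Gamma}\sup_{t}f(\gamma(t),\lambda)$ and assume

**(MP)** $\max\{f(v_0,\lambda),f(v_1,\lambda)\}<c_\lambda$ for all $\lambda\in\Lambda$.

The segment from $v_0$ to $v_1$ shows that $c_\lambda$ is finite.

**Theorem 3.1.** *Assume (H$_f$), (MP) and (G). Suppose that $X$ is separable or that $\Phi$ is continuous on $X\times\Lambda$. Then, for almost every $\lambda\in\Lambda$ and every $\eta>0$, the function $f(\cdot,\lambda)$ has a BPS at some level in $[c_\lambda,c_\lambda+\eta]$.*

**Proof.** Fix $\eta>0$, and let $E$ be the set of $\lambda$ for which there is no BPS at any level in $[c_\lambda,c_\lambda+\eta]$. It suffices to prove that $E$ is null, and then to let $\eta$ run through $1/n$. We shall repeatedly split $E$ into countably many pieces and rename one of them $E$.

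*Step 1: uniform constants.* For $\lambda\in E$, choose integers $N\ge|c_\lambda|+2$ and $R\ge k(\lambda,N)$ with $R>\max_i\|v_i\|$. Choose a rational $\sigma\in(0,1)$ with $m_\lambda>\sigma$ on $\{\|x\|\le R+6,\ |f(x,\lambda)-c_\lambda|\le\sigma\}$. Then choose rationals $a,L,b$ with
$$
\max_i f(v_i,\lambda)<a<L<c_\lambda<b,\qquad b-a\le\min\{\sigma,\eta\}.\tag{7}
$$
We may assume that $N,R,\sigma,a,L,b$ are the same for all $\lambda\in E$ and that $\operatorname{diam}E<1/R$. Then $[a,b]\subset(-N,N)$, and for $\lambda\in E$,
$$
\|x\|\le R+6,\quad a\le f(x,\lambda)\le b\quad\Longrightarrow\quad m_\lambda(x)>\sigma.\tag{8}
$$
By (6), for $\mu<\lambda$ in $E$,
$$
\|x\|\ge R,\quad f(x,\mu)\le b\quad\Longrightarrow\quad f(x,\lambda)\le\max\{L,f(x,\mu)\}.\tag{9}
$$

*Step 2: a common reference path.* For each $\lambda\in E$ there is a polygon $p$ such that
$$
f(p(t),\lambda)<b\ \text{ for all }t,\qquad f(p(t),\lambda)<L\ \text{ if }\|p(t)\|\le R+2.\tag{10}
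$$
To see this, use Lemma 2.2 to find a polygon $p_0$ with $\max f(p_0,\lambda)<b$. By (8), Lemma 2.1 applies to $(p_0,f(p_0,\lambda))$ with $r=R+3$. By (7), the endpoints do not move. Applying Lemma 2.2 to the resulting pair, with $\varepsilon<\min\{1,L-a,b-\max\tilde e\}$, gives (10).

Countably many polygons suffice for all $\lambda\in E$. If $X$ is separable, there are only countably many polygons. If $\Phi$ is continuous, then for fixed $p$ condition (10) defines a relatively open subset of $\Lambda$, and we use the Lindelöf property. So we may assume that one polygon $p$ satisfies (10) for every $\lambda\in E$.

*Step 3: minimax values outside a ball.* The compact set $T=\{t:\|p(t)\|\ge R+1\}$ is nonempty, by (10) and $L<c_\lambda$. For $\lambda\in E$, let $\mathcal A_\lambda$ consist of the $\lambda$-pairs $(\gamma,e)$ on $T$ such that

- (A1) $\gamma(t)=p(t)$ whenever $\|p(t)\|=R+1$;
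- (A2) $\|\gamma\|\ge R$ and $e\le b$ on $T$;
- (A3) $e(t)\le L$ whenever $\|\gamma(t)\|\le R+2$.

Define
$$h(\lambda)=\inf\{\max\nolimits_T e:(\gamma,e)\in\mathcal A_\lambda\}.$$
The restriction of $(p,f(p,\lambda))$ belongs to $\mathcal A_\lambda$, so $h(\lambda)<b$. Conversely, let $(\gamma,e)\in\mathcal A_\lambda$. Extending $\gamma$ by $p$ outside $T$ gives a path in $\Gamma$ on which $f(\cdot,\lambda)\le\max\{L,\max e\}$. Since $L<c_\lambda$, we obtain
$$
c_\lambda\le h(\lambda)<b<c_\lambda+\eta .
$$
In particular, for $\lambda\in E$ there is no BPS at level $h(\lambda)$.

*Step 4: $h$ satisfies the hypothesis of Lemma 2.3.* Fix an integer $M\ge N$. For $\lambda\in E$, choose an integer $k\ge k(\lambda,M)$ and a rational $\delta>0$ such that $h(\lambda)-\delta>L$ and
$$
\|x\|\le k+4,\quad |f(x,\lambda)-h(\lambda)|\le\delta\quad\Longrightarrow\quad m_\lambda(x)>2\delta .
$$
Split $E$ into countably many sets $S$ on which $k,\delta$ are constant and $\operatorname{diam}S<\min\{1/k,\delta/M\}$. Let $\mu<\lambda$ belong to one such $S$, and let $0<\varepsilon<\delta$. Take $(\gamma,e)\in\mathcal A_\mu$ with $e\le h(\mu)+\varepsilon$.

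We apply Lemma 2.1 twice at the parameter $\mu$. First, with $(k+1,\,2\delta,\,h(\mu)-\delta,\,h(\mu)+\delta)$ in place of $(r,\sigma,a,b)$, it turns $(\gamma,e)$ into $(\gamma_1,e_1)$. Next, with $(R+2,\sigma,L,b)$, which (8) permits, it turns $(\gamma_1,e_1)$ into $(\gamma_2,e_2)$.

If $e(t)\le L$, neither step moves $\gamma(t)$. By (A3), this includes the points in (A1). If $e(t)>L$, then $\|\gamma(t)\|>R+2$, and hence $\|\gamma_2(t)\|>R$. The second step restores (A3). Thus $(\gamma_2,e_2)\in\mathcal A_\mu$. Moreover, since $\|\gamma_2-\gamma_1\|\le1$,
$$
e_2\le h(\mu)+\varepsilon\ \text{ on }T,\qquad e_2(t)\le h(\mu)-\delta\ \text{ if }\|\gamma_2(t)\|\le k.\tag{11}
$$

Now put $H=h(\mu)+\varepsilon-M(\lambda-\mu)$. Then
$$H>h(\mu)-\delta>L>-M.$$
By (9), $f(\gamma_2,\lambda)\le\max\{L,e_2\}$ on $T$. We also have $f(\gamma_2,\lambda)\le H$ on $T$. Where $\|\gamma_2\|\le k$, this follows from the preceding inequality and (11). Elsewhere it follows from (6) and (11). Therefore
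$$
\bigl(\gamma_2,\ \min\{H,\max\{L,e_2\}\}\bigr)\in\mathcal A_\lambda ,
$$
and $h(\lambda)\le H$. Letting $\varepsilon\to0$ gives (5). By Lemma 2.3, $E$ is null. $\square$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that every BPS of every $f(\cdot,\lambda)$ has a convergent subsequence. Then, for almost every $\lambda$, either $c_\lambda$ is a critical value, or there are critical points $x_n$ with $\|x_n\|\to\infty$ whose values decrease strictly to $c_\lambda$.*

**Proof.** Suppose that a BPS $\{z_n\}$ converges to $z$. Lower semicontinuity and (2) with $y=z$ give $\psi(z_n)\to\psi(z)$. Passing to the limit in (2), we see that $z$ is critical at the level of the BPS. So if $c_\lambda$ is not a critical value, Theorem 3.1 gives critical points whose values decrease strictly to $c_\lambda$. A bounded subsequence of them would be a BPS at level $c_\lambda$, which is impossible. $\square$

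**Example 3.1.** Let $X$ be any Banach space, $\Lambda\subset(0,\infty)$, and $f=A-\lambda B$ with $A,B\in C^1(X)$. Suppose that $\max\{A,B\}\to+\infty$ as $\|x\|\to\infty$. Along a test sequence $B(x_n)$ is bounded above, and so is $A(x_n)=f(x_n,\lambda_n)+\lambda_nB(x_n)$. Thus (G) holds. Under (MP), Theorem 3.1 therefore applies with no sign or boundedness condition on $B$.

The exact level is recovered under a countable version of (C):

**(C$_0$)** for all $k\in\mathbb N$ and $\varepsilon>0$, the interval $\Lambda$ is a countable union of sets $S$ such that $f(x,\lambda)\le\max\{-k,f(x,\mu)+\varepsilon\}$ whenever $\mu<\lambda$ lie in $S$, $\|x\|\le k$ and $f(x,\mu)\le k$.

**Proposition 3.3.** *Assume (H$_f$), (MP), (G) and (C$_0$). Then $f(\cdot,\lambda)$ has a BPS at level $c_\lambda$ for almost every $\lambda$.*

**Proof.** Let $E$ be the set where the conclusion fails, and fix $M$. For $\lambda\in E$, choose integers $N\ge\max\{M,|c_\lambda|+2\}$ and $k\ge\max\{N,k(\lambda,N)\}$. Choose a rational $\delta\in(0,1)$ with $c_\lambda-\delta>\max_if(v_i,\lambda)$ and $m_\lambda>2\delta$ on $\{\|x\|\le k+3,\ |f(x,\lambda)-c_\lambda|\le\delta\}$. Split $E$ into countably many sets $S$ on which $N,k,\delta$ are constant, the inequality in (C$_0$) holds with $\delta/2$ in place of $\varepsilon$, and $\operatorname{diam}S<\min\{1/k,\delta/(2N)\}$.

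Let $\mu<\lambda$ lie in $S$ and $0<\varepsilon<\delta$. Lemmas 2.2 and 2.1 give $\gamma\in\Gamma$ with $f(\gamma,\mu)\le c_\mu+\varepsilon$ everywhere and $f(\gamma,\mu)\le c_\mu-\delta$ where $\|\gamma\|\le k$. Then $f(\gamma,\lambda)\le c_\mu-\delta/2$ where $\|\gamma\|\le k$. Elsewhere, (6) gives $f(\gamma,\lambda)\le c_\mu+\varepsilon-N(\lambda-\mu)$. Letting $\varepsilon\to0$, we get $c_\lambda\le c_\mu-M(\lambda-\mu)$, and Lemma 2.3 applies. $\square$

**Remark 3.1.** Condition (C) implies (C$_0$). Indeed, for each $\lambda$ the required inequality holds for all $\mu$ in some interval $(\lambda-1/j,\lambda)$, since otherwise a test sequence would violate (C). Condition (C$_0$) also holds if, on each ball, the family $\{\Phi(\cdot,\lambda)\}$ is separable for the uniform distance. This is automatic when $\dim X<\infty$. So in finite dimensions (C) can simply be deleted from the theorem of [3].

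## 4. The mountain pass setting: counterexamples

The constructions use a function with bounded support that is multiplied by constants under a group of isometries. Let $Y=L^2((-1,1);\mathbb C)$, viewed as a real Hilbert space. Set
$$(Jy)(\xi)=i\xi y(\xi),\qquad U_s=\exp(sJ).$$
Then $\|J\|\le1$ and each $U_s$ is an isometry.

**Lemma 4.1.** *There is $g\in C^\infty(Y;[0,\infty))$ such that $g(y)=0$ for $\|y\|\ge2$ and $g'(y)Jy=g(y)$ for all $y$. Moreover, there is a continuous curve $G\mapsto y_G$, $G>0$, in the unit sphere with $g(y_G)=G$.*

**Proof.** Fix a unit vector $y_1$ and a smooth $\chi\ge0$ with $\chi(0)>0$ and $\chi=0$ on $[1/2,\infty)$. Define
$$
g(y)=\int_{\mathbb R}\exp(s)\,\chi(\|y-U_sy_1\|^2)\,ds .
$$
By the Riemann–Lebesgue lemma, $\|y-U_sy_1\|^2\to\|y\|^2+1$ as $|s|\to\infty$. Hence, on the ball of radius $1/10$ about any given point, the integrand vanishes for $s$ outside a fixed compact interval. So $g$ is finite and smooth, and it clearly vanishes for $\|y\|\ge2$.

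A change of variable gives $g(U_\tau y)=\exp(\tau)g(y)$. Differentiating at $\tau=0$ gives $g'(y)Jy=g(y)$. Finally, normalize $\chi$ so that $g(y_1)=1$, and put $y_G=U_{\log G}\,y_1$. $\square$

**Theorem 4.2.** *Let $\Lambda=[1,2]$ and $\kappa\in\{0,1\}$. There are a separable Hilbert space $X$, points $v_0,v_1\in X$ and functions $A,B\in C^\infty(X)$ with the following properties, where $f=A-\lambda B$ and $\psi=0$.*

(a) *For $\|x\|>3$, both $2A(x)$ and $B(x)$ are at least $2+\kappa\|x\|^2$.*

(b) *For every $\lambda\in\Lambda$, we have $\max_if(v_i,\lambda)<-1$ and $c_\lambda=0$.*

(c) *For every $\lambda\in\Lambda$, there is no BPS at any level $d\le0$.*

(d) *If $\kappa=0$, then for every $\lambda\in\Lambda$ there is no BPS at any level $d<1$.*

**Proof.** Let $X=\ell^2\times\mathbb R\times Y$, with points $x=(u,\zeta,y)$. Let $\{\mathbf e_j\}$ be the standard basis of $\ell^2$, and let $\{t_j\}$ be a dense sequence in $(1,3)$. Choose $\varphi,\beta,\omega\in C^\infty(\mathbb R;[0,1])$ such that

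- $\varphi=1$ near $0$, and $\varphi=0$ outside $(-1/8,1/8)$;
- $\beta(1/4)=1$, $\beta=0$ outside $(1/8,3/8)$, and $\beta'\ne0$ wherever $0<\beta<1$;
- $\omega(0)=1$, and $\omega=0$ outside $(-1,1)$.

Put $\varphi_j(u)=\varphi(\|u-\mathbf e_j\|)$ and $\beta_j(u)=\beta(\|u-\mathbf e_j\|)$. Supports with different indices are at distance at least $\sqrt2-3/4$. The following functions are therefore smooth, and they are affine in $\lambda$:
$$
\begin{aligned}
W_0&=\Bigl(1-\sum_j\varphi_j\Bigr)(3-\lambda)+\sum_j(\lambda-t_j)\varphi_j,\\
W_1&=\Bigl(1-\sum_j\beta_j\Bigr)\Bigl(\frac12-\lambda\Bigr)+\sum_j(t_j-\lambda)\beta_j,\\
W&=\omega(\zeta)W_0+(1-\omega(\zeta))W_1 .
\end{aligned}
$$
One may regard $\{W\ge0\}$ as a barrier. The hyperplane $\zeta=0$ has a gate at $u=\mathbf e_j$, which is open exactly when $\lambda<t_j$. This gate lies inside the infinite tube $\|u-\mathbf e_j\|=1/4$, whose wall has height $t_j-\lambda$ for $|\zeta|\ge1$.

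Writing $g=g(y)$, define
$$
f(x,\lambda)=\frac{2}{1+\zeta^2}+\rho P,\qquad \rho=2+\kappa\|x\|^2,\qquad P=\frac{3-\lambda}{1+g}+gW.\tag{12}
$$
This has the form $A-\lambda B$ with $A,B$ smooth. Let $v_0=(0,-1,y_4)$ and $v_1=(0,1,y_4)$.

(a) If $\|x\|>3$, then $\|y\|>2$, $|\zeta|>1$ or $\|u\|>2$. In the first case $g=0$. In the other two, $W=\tau-\lambda$ with $\tau=\tau(u,\zeta)\in[1/2,3]$. In every case,
$$
B=\rho\Bigl(\frac1{1+g}+g\Bigr)\ge\rho,\qquad A\ge\rho\Bigl(\frac3{1+g}+\frac g2\Bigr)\ge\frac\rho2 .
$$

(b) Since $\rho\ge2$,
$$
g\ge4,\quad gW\le-2\quad\Longrightarrow\quad f\le2+2\Bigl(\frac25-2\Bigr)<-1.\tag{13}
$$
This applies at $v_0$ and $v_1$, where $g=4$ and $W=1/2-\lambda\le-1/2$.

We claim that every path in $\Gamma$ meets $\{W\ge0\}$. Suppose that $W<0$ along such a path. At a point of it with $\zeta=0$ we have $W_0<0$, so $\|u-\mathbf e_j\|<1/8$ for some $j$ with $t_j>\lambda$. The path starts at $u=0$, so it also contains a point with $\|u-\mathbf e_j\|=1/4$. There $W_0=3-\lambda>0$ and $W_1=t_j-\lambda>0$, a contradiction. As $f>0$ on $\{W\ge0\}$, we get $c_\lambda\ge0$.

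For the reverse inequality, fix $n\ge1$ and an index $j$ with $\delta:=t_j-\lambda\in(0,1/16]$. Denote the point $(u,\zeta,y_G)$ by $[u,\zeta,G]$. Interpolating linearly in these coordinates, follow
$$
[0,-1,4]\to[0,-n,\delta^{-1/2}]\to[\mathbf e_j,-n,\delta^{-1/2}]\to[\mathbf e_j,-n,2/\delta]\to[\mathbf e_j,0,2/\delta].
$$
On the first and third pieces, $G\ge4$ and $W\le-1/2$. On the fourth, $G=2/\delta$ and $W\le-\delta$. So (13) applies on these three pieces. On the second, $W\le\delta$, $P\le3\sqrt\delta$ and $\rho\le n^2+4$.

Complete the path to $v_1$ by its reflection in $\zeta=0$, on which the same bounds hold. Then
$$
c_\lambda\le\frac2{1+n^2}+3(n^2+4)\sqrt\delta .
$$
By density of $\{t_j\}$ we may let $\delta\to0$, and then $n\to\infty$. Hence $c_\lambda=0$.

(c) Let $V(x)=(0,0,Jy)$, so that $\|V(x)\|\le\|x\|$. The flow of $V$ preserves $u$, $\zeta$ and $\|x\|$. Writing $f'$ for the derivative in $x$, Lemma 4.1 gives
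$$
f'V=\rho\Bigl(gW-\frac{(3-\lambda)g}{(1+g)^2}\Bigr).\tag{14}
$$
Subtracting this from (12) eliminates $W$ and yields the Pohozaev-type identity
$$
f-f'V=\frac2{1+\zeta^2}+\rho\,(3-\lambda)\frac{1+2g}{(1+g)^2}.\tag{15}
$$
Along a BPS at level $d$, the left side tends to $d$. The right side is bounded below by a positive constant on bounded sets. Thus $d>0$.

(d) Let $\kappa=0$ and consider a BPS at a level $d<1$. By (15), $|\zeta_n|>1$ for large $n$. In that region $\rho P$ does not depend on $\zeta$, so
$$\partial_\zeta f(x_n,\lambda)=-\frac{4\zeta_n}{(1+\zeta_n^2)^2}.$$
Since $\{\zeta_n\}$ is bounded, this does not tend to zero, a contradiction. $\square$

**Remark 4.1.** In both examples $M(\lambda)=0$ for $\lambda\in(1,2]$, and the quotient in (1) equals $B(x_n)$. By (a), condition (G′) holds with $k(\lambda)=3$. As $X$ is reflexive and $\psi=0$, every assumption of [6, Theorem 3.3] holds except [6, (18)].

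For $\kappa=1$, condition (G) holds as well. So one cannot take $\eta=0$ in Theorem 3.1, even if the conclusion is requested for a single $\lambda$. The case $\kappa=0$ shows that (G′) cannot replace (G) in that theorem. In both cases $B$ is unbounded below on the ball of radius $3$, as the points $(\mathbf e_j,0,y_G)$ with $G\to\infty$ show.

The remaining assumption of Theorem 3.1 cannot be deleted either.

**Proposition 4.3.** *There are a non-separable Hilbert space $X$, a number $\eta>0$, and functions $f(\cdot,\lambda)\in C^\infty(X)$, $\lambda\in[1,2]$, satisfying (G) and (MP), such that no $f(\cdot,\lambda)$ has a BPS at a level below $c_\lambda+\eta$.*

**Proof.** Replace $\ell^2$ by $\ell^2([1,2])$, so that the indices $j$ now run through $[1,2]$. Use (12) with $\kappa=1$ and
$$
W_0=(3-\lambda)(1-\varphi_\lambda)-\varphi_\lambda,\qquad W_1=\frac12-\lambda+\Bigl(\lambda-\frac12\Bigr)\beta_\lambda+\frac52\sum_{j>\lambda}\beta_j .
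$$
For $\|x\|>3$, the product $g\cdot(W+\lambda)$ is non-increasing in $\lambda$. Hence $f(x,\mu)-f(x,\lambda)\ge\rho\cdot(\lambda-\mu)$ there for $\mu<\lambda$, which gives (G).

The proof of (b) applies with $j=\lambda$ and arbitrary $\delta\in(0,1/16]$. Indeed, the only open gate is at $\mathbf e_\lambda$, and $W\ge0$ on the wall of its tube. Moreover, $W\le0$ on the second piece of the path and $W\le-1/2$ on the others. So (MP) holds with $c_\lambda=0$. Identities (14) and (15) are unchanged.

Let $\sigma=\min\{|\beta'(r)|:1/5\le\beta(r)\le4/5\}>0$, and choose $\eta\in(0,1/2)$ with $\sigma/\eta-2\eta\ge1$. Suppose that there is a BPS at a level below $\eta$. For its late terms, (15) gives
$$|\zeta|>1,\qquad \frac{3-\lambda}{1+g}<\frac\eta2,\qquad g>\frac1\eta .$$
Then (14) gives $|gW|<\eta$, and hence $|W|<1/4$ and $|P|<2\eta$.

If $W>0$ at such a term, then $W=\frac12-\lambda+\frac52\beta_j$ for some $j>\lambda$, and $\beta_j\in[1/5,4/5]$. Since $2\|u\|\le\rho$,
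$$
\|\nabla_uf\|=\|\rho g\nabla_uW+2Pu\|\ge\rho\,(\sigma/\eta-2\eta)\ge1 .
$$
Thus $W\le0$ for all late terms. Now (14) forces $gW\to0$ and $g/(1+g)^2\to0$. So $g\to\infty$ and $P\to0$. But then $\partial_\zeta f=-4\zeta/(1+\zeta^2)^2+2\zeta P$ does not tend to zero, a contradiction. $\square$

## 5. Functionals bounded below

For global infima, neither (C) nor any substitute for it is needed.

**Theorem 5.1.** *Assume (H$_f$) and (G), and let $\alpha_\lambda:=\inf_Xf(\cdot,\lambda)>-\infty$ for every $\lambda\in\Lambda$. Then, for almost every $\lambda$, we have $f(x,\lambda)\to+\infty$ as $\|x\|\to\infty$. For each such $\lambda$ there is a BPS at level $\alpha_\lambda$.*

**Proof.** Put $h(\lambda)=\liminf_{\|x\|\to\infty}f(x,\lambda)\ge\alpha_\lambda$ and $E=\{h<+\infty\}$. Fix $M$. For $\lambda\in E$, choose integers $N>\max\{M,|h(\lambda)|\}$ and $k\ge k(\lambda,N)$. Split $E$ into countably many sets $S$ on which $N,k$ are constant and $\operatorname{diam}S<1/k$.

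Let $\mu<\lambda$ lie in $S$. Apply (6) along a sequence with $\|x_n\|\to\infty$ and $f(x_n,\mu)\to h(\mu)$. This gives
$$
h(\lambda)\le\max\{-N,\ h(\mu)-N(\lambda-\mu)\}.
$$
Since $h(\lambda)>-N$ and $N>M$, inequality (5) follows. By Lemma 2.3, $E$ is null.

For $\lambda\notin E$, Ekeland's variational principle gives a minimizing sequence $\{x_n\}$ with $f(z,\lambda)\ge f(x_n,\lambda)-\|z-x_n\|/n$ for all $z$. It is bounded by coercivity. Take $z=x_n+t(y-x_n)$, use the convexity of $\psi$, divide by $t$, and let $t\to0^+$. This yields $m_\lambda(x_n)\le1/n$. $\square$

**Remark 5.1.** The results of [5] and [6, Theorem 4.3] provide one BPS at the infimum level. Under (G), Theorem 5.1 shows that, for almost every $\lambda$, every Palais–Smale sequence at every level is bounded.
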